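# The minimax rate for a partially observed subcritical system of Hawkes processes up to time $N^2/K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ linear Hawkes processes interact along a directed Erdős–Rényi graph with parameter $p$, starting from an empty past. Only $K$ of them are recorded, during $[0,t]$, and the baseline and the kernel are unknown. In the subcritical case, Liu estimated $p$ at the rate $\frac1{\sqrt K}+\frac N{t\sqrt K}+\frac N{K\sqrt t}$, up to a small power of $t$, and argued from toy models that this should be optimal.

We determine the minimax rate for $1\le t\le N^2/K$, the range in which the third term is at least the first. Over a sufficiently large class of uniformly subcritical parameters, whose kernels have a bounded first moment, the rate is
$$\min\Big\{1,\ \frac N{t\sqrt K}+\Big(\frac{N^2}{K^3t}\Big)^{1/4}\Big\}.$$
If the kernels are also bounded by $B\ge1$, the fourth root is replaced by its minimum with $(B/K)^{1/3}$. For the same range and classes, Liu's rate, capped at 1, becomes a true lower bound once an initial segment of any fixed length is deleted from the record. The lower bounds are proved for the Hawkes system itself.

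## 1. Introduction

### 1.1. Motivation

Delattre and Fournier [3] showed that the edge density $p$ of a large network of Hawkes processes can be estimated from its activity, although the mean field limit does not identify $p$. Liu [9] treated the case where only $K$ of the $N$ individuals are seen. In the subcritical case, for a kernel with a moment of order $q>3$, the error in [9, Theorem 2.3] is of order
$$\frac1{\sqrt K}+\frac N{t\sqrt K}+\frac N{K\sqrt t},\tag{1}$$
with an extra factor $t^{2/(q+1)}$ in the last term, outside an event of probability $CNe^{-cK}$. Liu, Xu and Zhang [10] have since proved central limit theorems for this estimator, which show that each of its three error terms is really present.

Section 4.3 of [9] suggests that no estimator can beat (1). The evidence comes from two Gaussian toy models, the second of which was designed to explain the term $N/(K\sqrt t)$. The discussions of optimality in [3], and in the work of Chevallier, Löcherbach and Ost [2] on binary chains, also rest on simplified models.

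### 1.2. Model

Each individual acts spontaneously at rate $\mu$. If $j$ influences $i$, an action of $j$ raises the rate of $i$ by $\phi(s)/N$ after a delay $s$. Each influence is present with probability $p$, independently of the others. As in [3, 9], nobody acts before time $0$. The mean activity therefore climbs from $\mu$ to its equilibrium value, and this transient plays a central role below.

### 1.3. Main goals

The third term in (1) is specific to partial observation. It dominates when $K\ll t\ll N^2/K$, a range which is empty for $K=N$. We want to know how far it can be lowered.

We show that it can be replaced by the geometric mean of $N/(K\sqrt t)$ and $1/\sqrt K$. When $t\le N^2/K$ and only moments of the kernel are controlled, it cannot be lowered further. The gain is lost if the beginning of the record is missing.

## 2. Main results

### 2.1. Setting

The unknown parameter is $\alpha=(\mu,\phi,p)$, with $\phi\ge0$ measurable. Let $\theta=(\theta_{ij})_{i,j\le N}$ be i.i.d. Bernoulli$(p)$. Given $\theta$, the counting processes $Z^1,\dots,Z^N$ have no common jumps and have intensities
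$$\mu+\frac1N\sum_{j=1}^N\theta_{ij}\int_{[0,s)}\phi(s-r)\,dZ^j_r .$$
We know $N$ and observe $(Z^i_s)_{i\le K,\,s\le t}$. Put $\bar Z=K^{-1}\sum_{i\le K}Z^i$. We write $\mathbb E_\theta$ for expectation given $\theta$. Functions on $[0,\infty)$ are extended by zero to $\mathbb R$.

### 2.2. Assumptions

For $\kappa\in(0,1/2)$ and $B\in[1,\infty]$, let $\mathcal C(\kappa,B)$ be the set of parameters such that
$$\kappa\le\mu\le\frac1\kappa,\qquad \kappa\le p\le1,\qquad \kappa\le p\int\phi\le1-\kappa,\qquad \int s\phi(s)\,ds\le\frac1\kappa,\qquad \phi\le B .$$
For $B=\infty$, this is a uniform version of the assumption $H(1)$ of [3, 9]. For $\tau\ge0$, define
$$\mathcal R_\tau(\kappa,B)=\inf_{\check p}\ \sup_{\alpha\in\mathcal C(\kappa,B)}\mathbb E|\check p-p|,$$
where $\check p$ ranges over the estimators based on the actions of individuals $1,\dots,K$ during $(\tau,t]$. The problem of [9] corresponds to $\tau=0$.

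### 2.3. The upper bound

For $y,y'\in\mathbb R^n$, put $\operatorname{cov}(y,y')=n^{-1}\sum_l(y_l-\bar y)(y'_l-\bar y')$ and $\operatorname{var}(y)=\operatorname{cov}(y,y)$. Our first two statistics are those of [3, 9], computed on $[0,t]$:
$$\mathcal E=\frac{\bar Z_t}t,\qquad \mathcal V=\frac N{t^2}\Big[\operatorname{var}\big((Z^i_t)_{i\le K}\big)-\bar Z_t\Big].$$

The other two depend on a short time scale. Set
$$h=\min\{1,\sqrt{Kt}/N\},\qquad \sigma=(Kh)^{-1/2},\qquad f_b(s)=(1-|s|/b)_+\quad(b>0).$$
Let $I,I'$ be disjoint subsets of $\{1,\dots,K\}$ of size $K'=\lfloor K/2\rfloor$. For $1\le l\le\lfloor t/(4h)\rfloor$, put $x_l=t/2+(2l-1)h$ and $y_l=\sum_{i\in I}\int f_h(s-x_l)\,dZ^i_s$. Define $y'_l$ in the same way from $I'$. The third statistic is
$$\mathcal G=\frac N{hK'^2}\operatorname{cov}(y,y').$$
The fourth is
$$\mathcal T=\frac1h\int_{-h}^{t/2}\Big(\min_{1\le l\le \lfloor t/(2h)\rfloor}Y_l(x)-2\sigma\Big)_+^2dx,\qquad Y_l(x)=\frac{\bar Z_{x+lh}-2\bar Z_x+\bar Z_{x-lh}}{lh}.$$
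Finally, we set
$$\hat\mu=\sqrt{\frac{\mathcal T}{2/3+\mathcal G/\mathcal E}},\qquad \hat p=\frac{(\mathcal E-\hat\mu)^2}{(\mathcal E-\hat\mu)^2+\mathcal V}.$$

For $B<\infty$, define $\tilde p$ by replacing $\hat\mu$ with $\tilde\mu=\bar Z_{h_B}/h_B$, where $h_B=(B^2K)^{-1/3}$. Both $\hat p$ and $\tilde p$ are projected onto $[0,1]$, and are set to $0$ when a formula is undefined.

**Theorem 2.1.** *There is a constant $C$, depending only on $\kappa$, such that the following hold for all $1\le K\le N$ and $t\ge1$.*

*(i) On $\mathcal C(\kappa,\infty)$,*
$$\mathbb E|\hat p-p|\le C\Big[\frac1{\sqrt K}+\frac N{t\sqrt K}+\Big(\frac{N^2}{K^3t}\Big)^{1/4}\Big].$$

*(ii) On $\mathcal C(\kappa,B)$ with $1\le B<\infty$,*
$$\mathbb E|\tilde p-p|\le C\Big[\frac N{t\sqrt K}+\Big(\frac BK\Big)^{1/3}\Big].$$

### 2.4. The lower bounds

Our main result is that these bounds are optimal up to time $N^2/K$.

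**Theorem 2.2.** *There are absolute constants $\kappa_0,c>0$ such that, for all $\kappa\le\kappa_0$, $B\in[1,\infty]$, $1\le K\le N$ and $1\le t\le N^2/K$,*
$$c\,r_*\le\mathcal R_0(\kappa,B)\le C_\kappa\, r_*,\qquad\text{where}\quad r_*=1\wedge\Big[\frac N{t\sqrt K}+\min\Big\{\Big(\frac{N^2}{K^3t}\Big)^{1/4},\Big(\frac BK\Big)^{1/3}\Big\}\Big].$$

**Theorem 2.3.** *For each $\tau>0$ there is $c_\tau>0$ such that, for $\kappa,B,K,N,t$ as in Theorem 2.2,*
$$\mathcal R_\tau(\kappa,B)\ge c_\tau\Big(1\wedge\Big[\frac1{\sqrt K}+\frac N{t\sqrt K}+\frac N{K\sqrt t}\Big]\Big).$$

**Remark 2.4.** Take $K\asymp\sqrt N$.

- If $t=N$, then (1) is of order 1, while the minimax rate for $B=\infty$ is $N^{-1/8}$.
- If $t=N^{4/3}$, then both (1) and $K^{-1/3}$ are of order $N^{-1/6}$, while the minimax rate is $N^{-5/24}$ for every $B$. So the fourth root also occurs for bounded kernels.

**Remark 2.5.** Let $K\to\infty$ and fix $\kappa\le\kappa_0$. By Theorems 2.1 and 2.2, $\mathcal R_0(\kappa,\infty)\to0$ if and only if $t\gg N/\sqrt K+N^2/K^3$. This threshold changes form at $K=N^{2/5}$.

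**Remark 2.6.** The kernels used in the lower bounds satisfy $\int e^{c_0s}\phi(s)\,ds\le1$ for an absolute $c_0>0$. Thus the difficulty does not come from their tails. The estimator of [9] discards the beginning of the record, so Theorem 2.3 applies to it and explains its third term.

**Remark 2.7.** We prove no lower bound for $t>N^2/K$, and we do not treat the supercritical case. The constant $\kappa_0$ is small and has not been optimized.

## 3. On the choice of the estimators

Throughout the paper, we write
$$g=p\phi,\quad a=\int g,\quad \psi=\sum_{n\ge1}g^{*n},\quad m(s)=\mu\Big(1+\int_0^s\psi\Big),\quad m_\infty=\frac\mu{1-a},\quad v=\frac1p-1 .$$
Thus $dm=\mu(\delta_0+\psi)$ as a measure on $\mathbb R$. We also put
$$k(x)=\int f_h(y-x)\,dm(y),\quad T=\frac1h\int k^2,\quad G=m_\infty\Big(\frac T{\mu^2}-\frac23\Big),\quad V=(m_\infty-\mu)^2v.\tag2$$
The rest of this section is informal and is not used in the proofs.

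The statistics $\mathcal E$ and $\mathcal V$ approach $m_\infty$ and $V$, so it remains to find $\mu$. The mean transient reveals the measure $\mu(\delta_0+\psi)$. The covariance between two individuals reveals the autocorrelation of $\delta_0+\psi$, without the factor $\mu$. We compute the same quadratic functional from both and take the ratio. In formulas, $\mathcal T\simeq T$ and $\mathcal G\simeq G$.

The relation between $T$, $G$ and $\mu$ in (2) is exact for every $h$, so there is no smoothing bias. The errors of $\mathcal T$ and $\mathcal G$ are of orders
$$\frac1{\sqrt{Kh}}\qquad\text{and}\qquad\frac{N\sqrt h}{K\sqrt t},$$
and balancing them gives the fourth root. For the lower bound, we exchange a little spontaneous activity for a bump of width $h$ in the kernel. The same two quantities determine when the bump can be detected.

## 4. Analysis of a random matrix

The expansions in this section are variants of those in [3, Section 4] and [9, Section 5]. Put
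$$A=\frac\theta{Np},\qquad d=A\mathbf 1-\mathbf 1,\qquad \chi_{ij}=\frac{\theta_{ij}}p-1.$$
The $d_i$ are i.i.d. and centered, with variance $v/N$. Fix $\lambda\in[1,4]$ with $a\lambda<1$, and set
$$\Omega=\{\max_i(A\mathbf 1)_i\le\lambda\},\qquad \|X\|_\Omega=\mathbb E[\mathbf 1_\Omega X^2]^{1/2}.$$
In Sections 4 and 5, constants depend only on upper bounds for $\mu$, $1/p$ and $1/(1-a\lambda)$. On $\Omega$, for $n\ge1$,
$$(A^n\mathbf 1)_i\le\lambda^n,\qquad NA^n(i,j)\le\lambda^{n-1}/p.\tag3$$

**Lemma 4.1.** *For all $i,j$ and all $n,l\ge1$:*

*(i) $\|(A^n\mathbf 1)_i-1-d_i\|_\Omega\le Cn\lambda^n/N$;*

*(ii) $\|NA^n(i,j)-1\|_\Omega\le Cn\lambda^nN^{-1/2}$ if $n\ge2$;*

*(iii) $\|N\sum_kA^n(i,k)A^l(j,k)-1\|_\Omega\le Cnl\lambda^{n+l}(N^{-1/2}+\mathbf 1_{i=j})$.*

*Proof.* (i) The variables $d_j$, $j\ne i$, are independent of row $i$, and $|A(i,i)d_i|\le C/N$. Hence $\mathbb E[(Ad)_i^2]\le C/N^2$. For $k\ge2$, (3) gives $|(A^kd)_i|\le C\lambda^kN^{-1}\sum_j|(Ad)_j|$ on $\Omega$. We conclude from $A^n\mathbf 1-\mathbf 1-d=\sum_{k=1}^{n-1}A^kd$.

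(ii) We have $NA^2(i,j)=(Np^2)^{-1}\sum_k\theta_{ik}\theta_{kj}$, and the terms with $k\notin\{i,j\}$ are i.i.d. Bernoulli$(p^2)$. This settles $n=2$. For $n\ge3$, use (3), (i) and
$$NA^n(i,j)-1=\sum_kA^{n-2}(i,k)\big(NA^2(k,j)-1\big)+(A^{n-2}\mathbf 1)_i-1 .$$

(iii) The case $i=j$ follows from (3). If $i\ne j$ and $n=l=1$, we again have an average of i.i.d. bounded variables with mean 1. Otherwise we may assume $n\ge2$. The quantity then equals $\sum_k(NA^n(i,k)-1)A^l(j,k)+(A^l\mathbf 1)_j-1$, and we apply (3), (i) and (ii). ∎

## 5. Some auxiliary cluster processes

A *cluster process* on a space $X$ is the superposition of the atoms of a Poisson process, with finite intensity $\nu$, on the nonempty finite subsets of $X$. Its $n$-th *factorial cumulant density* $c_n$ is the density of the measure
$$\int\nu(dS)\sum_{x_1,\dots,x_n\in S\text{ distinct}}\delta_{(x_1,\dots,x_n)} .$$
Here $X$ is always a subset of $\{1,\dots,K\}\times[0,t]$, with the product of counting and Lebesgue measures.

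Given $\theta$, our system has the branching representation of Hawkes and Oakes [4]. Immigrants of each type arrive at rate $\mu$. An action $(j,r)$ has a Poisson family of children, with density $A(i,j)g(s-r)$ at $(i,s)$. The observed actions therefore form a cluster process. With $R=\sum_{n\ge1}A^ng^{*n}$, its first two densities are
$$c_1(i,s)=m_i(s):=\mu+\mu\sum_{n\ge1}(A^n\mathbf 1)_i\int_0^sg^{*n},\tag4$$
$$c_2((i,s),(j,s'))=R_{ij}(s-s')m_j(s')+R_{ji}(s'-s)m_i(s)+\sum_{k\le N}\int R_{ik}(s-r)R_{jk}(s'-r)m_k(r)\,dr.\tag5$$

More generally, $c_n$ is a sum over rooted trees with $n$ labelled vertices and $b\le n-1$ unlabelled vertices, each unlabelled vertex having at least two children. The root contributes $m_i(s)$ and each edge contributes a factor $R$. The types and times of the unlabelled vertices are summed and integrated. To obtain this formula, apply the Mecke formula to the ancestral lines of $n$ actions in one family, and sum over the lengths of the unbranched stretches. This is the tree expansion of Jovanović, Hertz and Rotter [7].

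Put $\rho=p^{-1}\sum_{n\ge1}n\lambda^ng^{*n}$ and $\rho_2=\rho+\check\rho+\rho*\check\rho$, where $\check\rho(s)=\rho(-s)$. On $\Omega$, we have $R_{ij}\le\rho/N$ and $m_i\le C$. By Young's inequality, $\|\rho\|_r+\|\rho_2\|_r\le C\|g\|_r$ for $r=1,2$. We write $Z(f)$ for the sum of $f$ over the observed actions.

**Lemma 5.1.** *The following hold on $\Omega$.*

*(i) Let $n\ge2$ and $r\in\{1,2\}$. For fixed types and a fixed first time, the $L^r$ norm of $c_n$ in the other $n-1$ times is at most*
$$C\,n!\,30^n(1\vee\|\rho\|_1)^n\big(\|\rho\|_r/N\big)^{n-1}.$$

*(ii) For $n\le4$ and $0\le f_1,\dots,f_n\le1$, the joint cumulant of $Z(f_1),\dots,Z(f_n)$ given $\theta$ is nonnegative, nondecreasing in each $f_j$, and at most $C\int f_1$.*

*Proof.* (i) By Cayley's formula, the number of trees is at most
$$\sum_{b<n}\frac{(n+b)^{n+b-1}}{b!}\le(n-1)!\sum_{b<n}e^{n+b}\binom{n+b-1}b\le n!\,30^n.$$
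A tree has $n+b-1$ edges, so summing over the $b$ free types leaves a factor $N^{1-n}$.

At each unlabelled vertex, select one edge towards a child. Use the time lengths of these $b$ edges as integration variables. Contracting the selected edges leaves a tree on the labelled vertices. Hence, for fixed selected lengths, the other $n-1$ lengths are a volume-preserving affine function of the $n-1$ free times. Minkowski's inequality bounds the contribution of the tree by $CN^{1-n}\|\rho\|_1^b\|\rho\|_r^{n-1}$.

(ii) The cumulant equals $\int\nu(dS)\prod_j\sum_{x\in S}f_j(x)$. This is at most $\int\nu(dS)\,|S|^3\sum_{x\in S}f_1(x)$, which is a fixed linear combination of the integrals $\int f_1(x_1)c_j(x_1,\dots,x_j)\,dx$, $j\le4$. Apply (i) with $r=1$, and use $K\le N$. ∎

We now approximate $c_1$ and $c_2$. Define
$$\gamma(s,s')=\psi(s-s')m(s')+\psi(s'-s)m(s)+\int\psi(s-r)\psi(s'-r)m(r)\,dr,$$
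and, for a matrix $M$,
$$W[M]((i,s),(j,s'))=M_{ij}\,g(s-s')m(s')+M_{ji}\,g(s'-s)m(s).$$

**Lemma 5.2.** *(i) We have $\big\|\sup_{s\ge0}|m_i(s)-m(s)-(m(s)-\mu)d_i|\big\|_\Omega\le C/N$. In particular, $\|\sup_s|m_i(s)-m(s)|\|_\Omega\le CN^{-1/2}$.*

*(ii) At the point $((i,s),(j,s'))$,*
$$\|Nc_2-\gamma-W[\chi]\|_\Omega\le C(N^{-1/2}+\mathbf 1_{i=j})\,\rho_2(s-s').$$

*Proof.* Part (i) follows from (4) and Lemma 4.1(i). For (ii), first replace $m_i,m_j,m_k$ by $m$ in (5). By (i) and $R_{ij}\le\rho/N$, this changes $Nc_2$ by at most $CN^{-1/2}\rho_2(s-s')$ in norm. In the first two terms, use Lemma 4.1(ii) and
$$NR_{ij}=\psi+\chi_{ij}g+\sum_{n\ge2}(NA^n(i,j)-1)g^{*n}.$$
In the last term, expand both factors $R$ and use Lemma 4.1(iii). ∎

**Lemma 5.3.** *Let $(F_l)_{l\le n}$ and $(F'_l)_{l\le n}$ be nonnegative functions with $\sum_lF_l\le1$ and $\sum_lF'_l\le1$. Suppose that each has integral at most $M$, where $M\ge1$. Put $y_l=Z(F_l)$, $y'_l=Z(F'_l)$, $z=\mathbb E_\theta y$ and $z'=\mathbb E_\theta y'$. On $\Omega$,*
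$$\mathbb E_\theta\Big|\operatorname{cov}(y,y')-\operatorname{cov}(z,z')-\frac1n\sum_l\operatorname{Cov}_\theta(y_l,y'_l)\Big|\le\frac C{\sqrt n}\Big(M+\sqrt{M(\operatorname{var}z+\operatorname{var}z')}\Big).$$

*Proof.* Let $\xi=y-z$ and $\xi'=y'-z'$. By Lemma 5.1(ii), the covariance matrix of $(\xi,\xi')$ has nonnegative entries and row sums at most $CM$. Its operator norm is thus at most $CM$. This bounds the terms of $\operatorname{cov}(y,y')$ that are linear in $\xi$ or $\xi'$. It also gives $\mathbb E_\theta|\bar\xi\bar\xi'|\le CM/n$.

Finally, $\operatorname{Var}_\theta(\sum_l\xi_l\xi'_l)$ is a double sum of fourth cumulants and of products of two covariances. By Lemma 5.1(ii) and multilinearity, it is at most $Cn(M+M^2)$. ∎

## 6. The first two estimators

In Sections 6–9, we take $\alpha\in\mathcal C(\kappa,\infty)$ and $\lambda=1+\kappa$, and constants depend only on $\kappa$. In Sections 6–8 we assume $K\ge64$ and $t\ge N/\sqrt K$, so that $t\ge\sqrt K\ge8$.

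On $\Omega$, the functions $m_i(\infty)-m_i(s)$ and $m_\infty-m(s)$ are bounded by $\mu\sum_n\lambda^n\int_s^\infty g^{*n}$. This bound is nonincreasing, and its integral is $\mu\sum_nn\lambda^na^{n-1}\int sg(s)\,ds\le C$. Hence
$$0\le m_i(\infty)-m_i(s)\le \frac Cs,\qquad 0\le m_\infty-m(s)\le \frac Cs,\qquad\int_0^\infty(m_\infty-m)\le C.\tag6$$

**Proposition 6.1.** *We have*
$$\mathbb E\big[\mathbf 1_\Omega(|\mathcal E-m_\infty|+|\mathcal V-V|)\big]\le C\Big(\frac1{\sqrt K}+\frac N{t\sqrt K}\Big).$$

*Proof.* Put $z_i=\mathbb E_\theta Z^i_t$ and $\tilde m=t^{-1}\int_0^tm$. By (6), $\tilde m=m_\infty+O(1/t)$. By Lemma 5.2(i),
$$\|z_i/t-\tilde m-(\tilde m-\mu)d_i\|_\Omega\le C/N.\tag7$$
Lemma 5.1(ii) gives $\operatorname{Var}_\theta\bar Z_t\le Ct/K$. The bound for $\mathcal E$ follows.

The variables $\sqrt Nd_i$ are i.i.d. with bounded fourth moment, so $\mathbb E|N\operatorname{var}((d_i)_{i\le K})-v|\le C/\sqrt K$. With (7) and the Cauchy–Schwarz inequality, this gives
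$$\mathbb E\big[\mathbf 1_\Omega|Nt^{-2}\operatorname{var}z-V|\big]\le C/\sqrt K .$$
Moreover, $\operatorname{Var}_\theta Z^i_t=z_i+O(t/N)$ by Lemma 5.1(i). Apply Lemma 5.3 with $n=K$, $M=t$ and $F_i=F'_i=\mathbf 1_{\{i\}\times[0,t]}$. We obtain
$$\mathbb E\big[\mathbf 1_\Omega|\mathcal V-Nt^{-2}\operatorname{var}z|\big]\le C\Big(\frac N{t\sqrt K}+\sqrt{\frac N{tK}}+\frac1t\Big).$$
The middle term is the geometric mean of $1/\sqrt K$ and $N/(t\sqrt K)$, and $1/t\le1/\sqrt K$. ∎

## 7. The third estimator

In this section and the next, we also assume $Kh\ge1$. The function $k$ of (2) vanishes on $(-\infty,-h]$, and satisfies $\mu f_h\le k\le m_\infty$ and $\int k=hm_\infty$. By (6), $k(x)\le C/x$ for $x\ge2$. Therefore
$$\frac23\mu^2\le T\le m_\infty^2,\qquad\frac1h\int_{t/4}^\infty k^2\le\frac Ct.\tag8$$

**Proposition 7.1.** *We have*
$$\mathbb E[\mathbf 1_\Omega|\mathcal G-G|]\le C\Big(\frac{N\sqrt h}{K\sqrt t}+\frac1{\sqrt K}+\frac N{t\sqrt K}\Big).$$

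*Proof.* Step 1. Apply Lemma 5.3 with $M=Kh$ and $n=\lfloor t/(4h)\rfloor$. All the windows lie in $[t/2,t]$, so (6) gives $\operatorname{var}z+\operatorname{var}z'\le C(Kh/t)^2\le CKh$. Hence, on $\Omega$,
$$\mathbb E_\theta\Big|\mathcal G-\frac1n\sum_l\frac N{hK'^2}\operatorname{Cov}_\theta(y_l,y_l')\Big|\le C\Big(\frac{N\sqrt h}{K\sqrt t}+\frac{Nh}{t^2}\Big).$$
The last term is at most $N/(t\sqrt K)$.

Step 2. Since $I$ and $I'$ are disjoint, $\operatorname{Cov}_\theta(y_l,y'_l)$ is the integral of $c_2$ against the two windows. The averages of $\chi$ over $I\times I'$ and $I'\times I$ have $L^2$ norm at most $C/K$. By Lemma 5.2(ii),
$$\Big\|\frac N{hK'^2}\operatorname{Cov}_\theta(y_l,y_l')-J(x_l)\Big\|_\Omega\le\frac C{\sqrt K},\qquad J(x):=\frac1h\iint f_h(s-x)f_h(s'-x)\gamma(s,s')\,ds\,ds'.$$

Step 3. We have $\mu^{-1}k(x-r)=f_h(r-x)+\int f_h(s-x)\psi(s-r)\,ds$. Squaring and integrating against $m(r)\,dr$ yields
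$$J(x)=\frac1h\int m(x-u)\big[\mu^{-2}k(u)^2-f_h(u)^2\big]du .$$
Let $x\ge t/2$. If we replace $m(x-u)$ by $m_\infty$, we get exactly $G$, because $\int f_h^2=2h/3$. The error is $O(1/t)$, by (6) for $u\le t/4$ and by (8) for $u>t/4$. ∎

## 8. The fourth estimator

Simply squaring $Y_1$ would accumulate noise over $t/h$ windows. Thresholding is a familiar remedy for quadratic functionals; see Cai and Low [1]. The additional minimum over $l$ uses the monotonicity of $m$ to avoid a logarithmic loss.

**Proposition 8.1.** *We have $\mathbb E[\mathbf 1_\Omega|\mathcal T-T|]\le C\sigma$.*

*Proof.* Work on $\Omega$. Put $L=\lfloor t/(2h)\rfloor$, $\bar m=K^{-1}\sum_{i\le K}m_i$ and $\hat k=(\min_{l\le L}Y_l-2\sigma)_+$. By (4), $d\bar m$ is a positive measure of mass at most $C$. For $x\in[-h,t/2]$ and $l\le L$,
$$\mathbb E_\theta Y_l(x)=k_l(x):=\int f_{lh}(y-x)\,d\bar m(y).$$
Thus $k_l$ is nondecreasing in $l$, and $\int k_l\le Clh$. Let $\xi_l=Y_l-k_l$. Since $Kh\ge1$, Lemma 5.1(ii) gives
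$$\mathbb E_\theta[\xi_l(x)^4]\le C\sigma^4/l^2.\tag9$$

Step 1. By monotonicity in $l$, we have $|\hat k-k_1|\le2\sigma+\max_l|\xi_l|$. Summing (9) over $l$ shows that $\mathbb E_\theta[(\hat k-k_1)^2]\le C\sigma^2$. At points where $k_1>\sigma$, it follows that $\mathbb E_\theta|\hat k^2-k_1^2|\le C\sigma k_1$.

Step 2. At a point where $k_1\le\sigma$, we have $k_1^2\le\sigma k_1$. Let $r=r(x)$ be the largest $l\le L$ with $k_l(x)\le\sigma$. Then $\hat k^2\le(\xi_r-\sigma)_+^2\le\xi_r^4/\sigma^2$, and so $\mathbb E_\theta[\hat k^2]\le C\sigma^2/r^2$.

For $l<L$, the set $\{r\le l\}$ lies in $\{k_{l+1}>\sigma\}$, whose measure is at most $Clh/\sigma$. A dyadic decomposition gives
$$\int_{[-h,t/2]\cap\{k_1\le\sigma\}}\frac{dx}{r(x)^2}\le \frac{Ch}\sigma+\frac{Ct}{L^2}\le\frac{Ch}\sigma .$$

Step 3. Steps 1 and 2 show that $\mathbb E_\theta|\mathcal T-h^{-1}\int_{-h}^{t/2}k_1^2|\le C\sigma$. Also, $|k_1-k|\le2\sup|\bar m-m|$ and $\int(k_1+k)\le Ch$. By Lemma 5.2(i) and (8), replacing $h^{-1}\int_{-h}^{t/2}k_1^2$ by $T$ costs at most $C(N^{-1/2}+1/t)\le C\sigma$ in expectation. ∎

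## 9. Proof of the upper bound

*Proof of Theorem 2.1.* Both bounds are trivial unless $K\ge64$ and $t\ge N/\sqrt K$. In (i) we may also assume $K^3t\ge N^2$, which gives $Kh\ge1$. By Hoeffding's inequality, $\mathbb P(\Omega^c)\le Ne^{-2\kappa^4N}\le C/\sqrt K$.

By (2), the formula for $\hat p$ maps $(m_\infty,V,G,T)$ to $p$. By (8) and $m_\infty-\mu\ge\kappa^2$, these vectors stay in a compact set, depending only on $\kappa$, near which the formula is smooth. Since $|\hat p-p|\le1$, we get
$$|\hat p-p|\le C\big(|\mathcal E-m_\infty|+|\mathcal V-V|+|\mathcal G-G|+|\mathcal T-T|\big).$$
Now apply Propositions 6.1, 7.1 and 8.1. If $h<1$, both $\sigma$ and $N\sqrt h/(K\sqrt t)$ equal $(N^2/(K^3t))^{1/4}$. If $h=1$, both are at most $K^{-1/2}$. This proves (i).

For (ii), the equation $m=\mu+g*m$ gives $0\le m(s)-\mu\le CBs$. By Lemmas 5.1(ii) and 5.2(i),
$$\mathbb E[\mathbf 1_\Omega|\tilde\mu-\mu|]\le C\big(Bh_B+(Kh_B)^{-1/2}+N^{-1/2}\big)\le C(B/K)^{1/3}.$$
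We conclude as before. ∎

## 10. Comparison of cluster processes

Fix $0\le\tau<t$ and $X=\{1,\dots,K\}\times(\tau,t]$. For laws of point processes on $X$, put $\|P-P'\|=\sup_{|F|\le1}|PF-P'F|$. Call the law of a cluster process *admissible* if
$$\sum_n\frac{2^n}{n!}\|c_n\|_1<\infty\qquad\text{and}\qquad c_1(x)-\int c_2(x,y)\,dy\ge\frac14\quad\text{for all }x\in X.$$
Let $\Pi(c_1,c_2)$ be the law whose clusters are singletons and pairs and whose first two densities are $c_1$ and $c_2$. Its singletons have density $c_1(x)-\int c_2(x,y)\,dy$.

The next lemma applies, to point processes, the Charlier–Parseval method of Poisson approximation (see [13]). Parts (ii) and (iii) combine it with the second moment method for mixtures (see [6]).

**Lemma 10.1.** *Assume that all the cluster laws below are admissible.*

*(i) If $P,P'$ have densities $(c_n),(c'_n)$, then for every $L\ge1$,*
$$\|P-P'\|\le\Big(\sum_{n\le L}\frac{4^n}{n!}\|c_n-c_n'\|_2^2\Big)^{1/2}+\sum_{n>L}\frac{2^n}{n!}\|c_n-c'_n\|_1 .$$

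*(ii) Let $u$ be a random element of $L^2(X)$ with finitely many values, and let $u'$ be an independent copy. Then*
$$\|\mathbb E\,\Pi(c_1+u,c_2)-\Pi(c_1,c_2)\|^2\le\mathbb Ee^{4\langle u,u'\rangle}-1.$$

*(iii) Let $U$ be a random symmetric kernel in $L^2(X^2)$ with finitely many values and with $\|U\|_{\rm op}\le1/8$. Let $U'$ be an independent copy. Then, for an absolute constant $C$,*
$$\|\mathbb E\,\Pi(c_1,c_2+U)-\Pi(c_1,c_2)\|^2\le\mathbb E\exp\big(8\langle U,U'\rangle+C\|U\|_{\rm op}^2\|U'\|_2^2\big)-1.$$

*Proof.* Finite signed measures on configurations form a commutative Banach algebra under superposition, with unit $\delta_\emptyset$. Put $\Delta_x=\delta_{\{x\}}-\delta_\emptyset$. For $f\in L^1(X^n)$, put $\Delta[f]=\int f(x)\,\Delta_{x_1}\cdots\Delta_{x_n}\,dx$, which has norm at most $2^n\|f\|_1$. Since $\delta_S=\prod_{x\in S}(\delta_\emptyset+\Delta_x)$, an admissible law can be written as
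$$P=\exp\int(\delta_S-\delta_\emptyset)\,\nu(dS)=\exp\sum_{n\ge1}\frac{\Delta[c_n]}{n!}.\tag{10}$$

Fix $F$ with $|F|\le1$, and let $F_n(x_1,\dots,x_n)=(P\Delta_{x_1}\cdots\Delta_{x_n})F$. Then $|F_n|\le2^n$, and we claim that
$$\sum_{n\ge1}\frac{\|F_n\|_2^2}{4^nn!}\le1.\tag{11}$$
Indeed, $\mathbf 1_{|S|=1}\ge1-(|S|-1)$, so the singleton clusters have density at least $c_1-\int c_2\ge1/4$. The process is therefore the sum of a Poisson process $\pi$ of intensity $1/4$ and an independent remainder.

The Fock space isometry of Last and Penrose [8, Theorem 1.1] states that, for bounded $\Phi$,
$$\operatorname{Var}\Phi(\pi)=\sum_{n\ge1}\frac1{4^nn!}\int\big(\mathbb ED_{x_1}\cdots D_{x_n}\Phi(\pi)\big)^2dx,$$
where $D_x\Phi(\pi)=\Phi(\pi+\delta_x)-\Phi(\pi)$. Taking for $\Phi$ the average of $F$ over the remainder proves (11).

(i) The laws $P_\beta$ with cluster intensities $(1-\beta)\nu+\beta\nu'$, $0\le\beta\le1$, are admissible. By (10),
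$$\frac d{d\beta}P_\beta F=\sum_n\frac{\langle F_n,c'_n-c_n\rangle}{n!},$$
with $F_n$ computed under $P_\beta$. Use the Cauchy–Schwarz inequality and (11) for $n\le L$, and $|F_n|\le2^n$ for $n>L$.

(ii) By (10), $\Pi(c_1+u,c_2)=\Pi(c_1,c_2)\sum_{n\ge0}\Delta[u^{\otimes n}]/n!$. By (11), the squared distance is at most
$$\sum_{n\ge1}\frac{4^n}{n!}\|\mathbb Eu^{\otimes n}\|_2^2=\mathbb Ee^{4\langle u,u'\rangle}-1.$$

(iii) Let $U_n(x_1,\dots,x_{2n})$ be the sum, over the perfect matchings of $\{1,\dots,2n\}$, of the products of $U$ along the pairs. Then $\exp(\Delta[U]/2)=\sum_{n\ge0}\Delta[U_n]/(2n)!$. As in (ii), the squared distance is at most $\mathbb E\sum_{n\ge1}16^n\langle U_n,U'_n\rangle/(2n)!$.

Two superposed matchings split into alternating cycles. On $2l$ labelled points, exactly $(2l-1)!$ ordered pairs of matchings form a single cycle. The exponential formula gives
$$\sum_{n\ge0}\frac{z^n}{(2n)!}\langle U_n,U'_n\rangle=\exp\sum_{l\ge1}\frac{z^l}{2l}\operatorname{tr}\big((UU')^l\big)$$
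as formal power series. For $l\ge2$, we have $|\operatorname{tr}((UU')^l)|\le64^{2-l}\|U\|_{\rm op}^2\|U'\|_2^2$. Both sides therefore converge for $|z|<64$, and we take $z=16$. ∎

## 11. Reduction to a toy model

We now show that the observed process is close in total variation to a much simpler one.

Set $a_0=10^{-4}$. Call $\alpha$ *weak* if $\mu\in[1/2,1]$, $p\in[1/4,3/4]$ and $a\le2a_0$. For such parameters we take $\lambda=4$. Then $\Omega$ is the sure event, $m$ and all the $m_i$ are at most $5/4$, and $\|\rho\|_1\le1/240$. From now on, constants are absolute unless indicated.

Let $P_\alpha$ be the law of the actions in $X$, averaged over the graph. The toy model is
$$Q_\alpha=\mathbb E\,\Pi(c^*,\gamma/N),\qquad c^*(i,s)=m(s)+(m(s)-\mu)d_i.$$
Since $d_i\ge-1$, we have $c^*\ge\mu\ge1/2$. If the entries of $M$ lie in $[-1,3]$, then $0\le\gamma+W[M]\le4\gamma\le5\rho_2$. It follows that
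$$\Pi_M:=\Pi\big(c^*,(\gamma+W[M])/N\big)$$
is admissible. By (4), (5) and Lemma 5.1(i), so is the law $P^\theta$ of the observation given $\theta$.

**Proposition 11.1.** *Let $\alpha$ be weak and $t\ge1$. Put $H=1+\|g\|_2^2$ and $\eta=KtH/N^2$. If $H\le3N/K$, then $\|P_\alpha-Q_\alpha\|\le C\sqrt\eta$.*

*Proof.* We may assume that $\eta$ is small. Then $N$ is large, because $\eta\ge N^{-2}$.

Step 1. We compare $P^\theta$ with $\Pi_\chi$, using Lemma 10.1(i) with $L=\lceil\log_2N\rceil$. By Lemma 5.2,
$$\mathbb E\|c_1-c^*\|_2^2\le \frac{CKt}{N^2}\le C\eta,\qquad \mathbb E\Big\|c_2-\frac{\gamma+W[\chi]}N\Big\|_2^2\le\frac{CtH}{N^2}\Big(\frac{K^2}N+K\Big)\le C\eta.$$
By Lemma 5.1(i) and $KH\le3N$,
$$\|c_n\|_2^2\le C^n(n!)^2KtN^{1-n},\qquad \|c_n\|_1\le Cn!\,8^{-n}Kt.$$
Since $L/N$ is small, these bounds give
$$\sum_{n=3}^L\frac{4^n}{n!}\|c_n\|_2^2\le\frac{Kt}{N^2}\sum_{n=3}^L\frac{C^nn!}{N^{n-3}}\le C\eta,\qquad\sum_{n>L}\frac{2^n}{n!}\|c_n\|_1\le \frac{CKt}{4^{L}}\le C\eta .$$
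Hence $\mathbb E\|P^\theta-\Pi_\chi\|\le C\sqrt\eta$.

Step 2. We average over the edges while keeping the row sums fixed. Let $D_{ij}=d_i$ and
$$\xi=\chi-D=\chi\,(\mathrm{Id}-\mathbf 1\mathbf 1^T/N).$$
An $N\times N$ matrix with independent, centered, bounded entries has norm at most $C\sqrt N$ with probability at least $1-2e^{-N}$ [12, Theorem 4.4.5]. Since $\|\xi\|_{\rm op}\le\|\chi\|_{\rm op}$, the event $\mathcal A=\{\|\xi\|_{\rm op}\le C\sqrt N\}$ has at least this probability. Put $q_d=\mathbb P(\mathcal A^c\mid d)$.

Conditionally on $d$, we apply Lemma 10.1(iii) to $\Pi_D$ and $U=\mathbf 1_{\mathcal A}W[\xi]/N$. The operator $W[\xi]$ is a tensor product plus its adjoint. The two factors are the upper left $K\times K$ block of $\xi$ and the bounded operator with kernel $g(s-s')m(s')$. Thus
$$\|U\|_{\rm op}^2\le C/N,\qquad\|U\|_2^2\le CK^2tH/N^2=CK\eta,$$
and so $\|U\|_{\rm op}^2\|U'\|_2^2\le C\eta$.

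The two terms of $W$ are supported on $\{s>s'\}$ and $\{s<s'\}$. Hence, when both copies belong to $\mathcal A$,
$$8\langle U,U'\rangle=\beta\sum_{i,j\le K}\xi_{ij}\xi'_{ij},$$
for a deterministic $\beta$ with $0\le\beta\le C\eta/K$. Otherwise $\langle U,U'\rangle=0$.

Given $d$, the rows of $\theta$ are independent and uniform with prescribed sums. So, given $d$ and $\xi'$, the variable $\sum_{j\le K}\xi_{ij}\xi'_{ij}$ is the centered sum of a sample drawn without replacement from the population $(p^{-1}\xi'_{ij}\mathbf 1_{j\le K})_{j\le N}$.

By Hoeffding [5, Theorem 4], sampling with replacement can only increase the expectation of a convex function of this sum. There are at most $N$ draws. Each is bounded by $C$ and has second moment at most $CK/N$. Since $\beta$ is small, the exponential moment of one row is at most $e^{C\beta^2K}$. That of the double sum is at most $e^{C\beta^2K^2}\le e^{C\eta^2}$. We obtain
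$$\big\|\mathbb E[\Pi_\chi\mid d]-\Pi_D\big\|\le2q_d+\big(e^{C\eta}(e^{C\eta^2}+2q_d)-1\big)^{1/2}.$$
Since $\mathbb Eq_d\le2e^{-N}\le C\eta$, the right side has expectation at most $C\sqrt\eta$.

Step 3. By Lemma 10.1(i), $\mathbb E\|\Pi_D-\Pi_0\|^2\le CK^2tH/N^3\le C\eta$. Since $Q_\alpha=\mathbb E\,\Pi_0$, the three steps prove the proposition. ∎

To compare two toy models, write
$$c^*(i,s)=m(s)+\ell(s)\frac{\zeta_i}{\sqrt N},\qquad \ell=\sqrt v\,(m-\mu),$$
where the $\zeta_i$ are i.i.d. standardized Binomial$(N,p)$ variables.

We use the following theorem of Rio [11]. If $X_1,\dots,X_N$ are i.i.d. and centered with variance 1, then $N^{-1/2}\sum_jX_j$ can be coupled with a standard Gaussian variable with mean square error at most $C\,\mathbb E[X_1^4]/N$. Below, primes refer to a second parameter $\alpha'$.

**Lemma 11.2.** *For weak $\alpha$ and $\alpha'$,*
$$\|Q_\alpha-Q_{\alpha'}\|^2\le C\Big[\frac{Kt}{N^2}+K\int_\tau^t(m-m')^2+\|\ell-\ell'\|_2^2+\frac{K^2t}{N^2}\Big(\|g-g'\|_2^2+\|g\|_2^2\|m-m'\|_\infty^2\Big)\Big].$$

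*Proof.* Couple $\zeta_i$ and $\zeta'_i$, independently in $i$, so that $\mathbb E(\zeta_i-\zeta_i')^2\le C/N$. Then apply Lemma 10.1(i) with $L=2$. The first densities contribute the first three terms.

For the second densities, the identity $\psi-\psi'=(\delta_0+\psi)*(g-g')*(\delta_0+\psi')$ gives $\|\psi-\psi'\|_2\le C\|g-g'\|_2$. In the formula for $\gamma$, change $m$ to $m'$, and then $\psi$ to $\psi'$. Young's inequality yields
$$\iint_{(\tau,t]^2}(\gamma-\gamma')^2\le Ct\big(\|g\|_2^2\|m-m'\|_\infty^2+\|g-g'\|_2^2\big),$$
which gives the last term. ∎

## 12. Proof of the lower bounds

The upper bound in Theorem 2.2 follows from Theorem 2.1, since $K^{-1/2}\le(N^2/(K^3t))^{1/4}$ when $t\le N^2/K$. For the lower bounds we use Le Cam's two-point inequality: for any estimator, the larger of the risks at $\alpha$ and $\alpha'$ is at least
$$\tfrac12|p-p'|\big(1-\tfrac12\|P_\alpha-P_{\alpha'}\|\big).\tag{12}$$

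The base parameter is always $\alpha=(1,2g,1/2)$, where
$$g=\frac{a_0\,w}{\int w},\qquad w(s)=\frac{e^{-s}}{(1+s)^{2}}.$$
We first assume that
$$N/\sqrt K\le t\le c_0N^2/K,\tag{13}$$
for a small absolute constant $c_0$. A second small absolute constant is denoted by $\varepsilon_0$. We construct three alternatives $\alpha'$, each specified through $\mu'$, $p'$ and $g'=p'\phi'$.

### 12.1. The term $N/(t\sqrt K)$

Take $\tau=0$ and $\varepsilon=\varepsilon_0N/(t\sqrt K)\le\varepsilon_0$. Let $\mu'=1$, $g'=g$ and $p'=1/(2+\varepsilon)$. Then $m'=m$, $\gamma'=\gamma$ and $\ell'=\sqrt{1+\varepsilon}\,\ell$.

Let $\tilde\zeta$ be an independent copy of $\zeta$. Define $\tilde Q$ as $Q_\alpha$, with $\zeta_i$ replaced by $\zeta_i+\sqrt\varepsilon\,\tilde\zeta_i$. The laws in this mixture are admissible, since $|\zeta_i|\le\sqrt N$ and $0\le\ell\le1/4$.

By Rio's theorem, $\zeta_i+\sqrt\varepsilon\,\tilde\zeta_i$ and $\sqrt{1+\varepsilon}\,\zeta'_i$ can be coupled with mean square error at most $C/N$. Lemma 10.1(i) then gives $\|\tilde Q-Q_{\alpha'}\|^2\le CKt/N^2\le Cc_0$.

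Next, condition on $\zeta$ and apply Lemma 10.1(ii) with $u(i,s)=\sqrt{\varepsilon/N}\,\ell(s)\tilde\zeta_i$. Put $\beta=4\varepsilon N^{-1}\int_0^t\ell^2\le\varepsilon_0/\sqrt K$. Since $\zeta_1$ and $\tilde\zeta_1$ are normalized sums of independent signs,
$$\|\tilde Q-Q_\alpha\|^2\le\big(\mathbb Ee^{\beta\zeta_1\tilde\zeta_1}\big)^K-1\le(1-\beta^2)^{-K/2}-1\le C\varepsilon_0^2.$$

With Proposition 11.1, we get $\|P_\alpha-P_{\alpha'}\|\le C(\sqrt{c_0}+\varepsilon_0)\le1$. By (12), the risk is at least $cN/(t\sqrt K)$.

### 12.2. Matching the equilibrium mean and variance

The two remaining alternatives will satisfy, for a small $\varepsilon\le\varepsilon_0$,
$$\mu'=1-\varepsilon,\qquad1-a'=(1-\varepsilon)(1-a_0),\qquad\|m-m'\|_\infty+\|m-m'\|_2\le C\varepsilon.\tag{14}$$
Then $m'_\infty=m_\infty$. We define $p'=1/(1+v')$ by
$$\sqrt{v'}=\frac{m_\infty-1}{m_\infty-1+\varepsilon}.$$
For $\varepsilon_0$ small, $\alpha'$ is weak and $p'-p\ge c\varepsilon$. This choice makes $\ell'-\ell$ vanish at infinity:
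$$\ell'-\ell=(1-\sqrt{v'})(m_\infty-m)+\sqrt{v'}\,(m'-m).$$
By (6) and (14), $\|\ell-\ell'\|_2\le C\varepsilon$. Lemma 11.2 becomes
$$\|Q_\alpha-Q_{\alpha'}\|^2\le C\Big[c_0+\varepsilon^2+K\int_\tau^t(m-m')^2+\frac{K^2t}{N^2}\big(\|g-g'\|_2^2+\varepsilon^2\big)\Big].\tag{15}$$
For $b\in(0,1]$, let $u_b=b^{-1}\mathbf 1_{(0,b]}$.

### 12.3. The fourth root

Take $\tau=0$ and
$$b=\max\Big\{\frac{\sqrt{Kt}}N,\ \frac1{(B^2K)^{1/3}},\ \frac1K\Big\},\qquad\varepsilon=\frac{\varepsilon_0}{\sqrt{Kb}}=\varepsilon_0\min\Big\{\Big(\frac{N^2}{K^3t}\Big)^{1/4},\Big(\frac BK\Big)^{1/3},1\Big\}.$$
Let $\mu'=1-\varepsilon$ and
$$g'=g+\varepsilon u_b-\varepsilon\, g*u_b .$$
Since $g*u_b\le4e\,g$, we have $g'\ge0$. Since $\varepsilon/b\le\varepsilon_0B$, we have $\phi'\le4(\|g\|_\infty+\varepsilon_0B)\le B$. Also $\|g-g'\|_2^2\le4\varepsilon^2/b$.

The point of this choice is the factorization $\delta_0-g'=(\delta_0-g)*(\delta_0-\varepsilon u_b)$. As $dm'=\mu'(\delta_0-g')^{-1}$, it gives
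$$m-m'=(1-\varepsilon)\sum_{n\ge1}\varepsilon^n\big(m-m*u_b^{*n}\big).$$
Because $m$ is nondecreasing, $m-m*u_b^{*n}$ takes values in $[0,m_\infty]$ and has integral $m_\infty nb/2$. Hence $0\le m-m'\le C\varepsilon$ and $\int(m-m')^2\le C\varepsilon^2b$. So (14) holds, and (15) gives
$$\|Q_\alpha-Q_{\alpha'}\|^2\le C\Big[c_0+\varepsilon^2+Kb\,\varepsilon^2+\frac{K^2t}{N^2}\frac{\varepsilon^2}b\Big]\le C(c_0+\varepsilon_0^2).$$

It remains to check Proposition 11.1 for $\alpha'$. We have
$$H'\le2+\frac{8\varepsilon^2}b\le2+\frac{8\varepsilon_0^2N^2}{K^2t}.$$
Since $Kt\ge N$, this gives $H'\le3N/K$. It also gives $\eta'\le2c_0+8\varepsilon_0^2$. Thus $\|P_\alpha-P_{\alpha'}\|\le C(\sqrt{c_0}+\varepsilon_0)\le1$, and the risk is at least $c\varepsilon$.

### 12.4. A record without its beginning

Let $\tau>0$. We may assume $\tau<t$, since otherwise nothing is observed. Take $b=\tau\wedge1$ and $\varepsilon=\varepsilon_\tau\min\{1,N/(K\sqrt t)\}$, with $\varepsilon_\tau\le\varepsilon_0$ to be chosen. Let $\mu'=1-\varepsilon$, and define $g'$ by
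$$\delta_0-g'=(1-\varepsilon)(\delta_0-g)*\sum_{n\ge0}\varepsilon^n\big[(\delta_0-u_b)*(\delta_0-g)\big]^{*n}.\tag{16}$$

Since $w*w\le8w$, the measures $z\delta_0+f$ form a Banach algebra for the norm $|z|+8\|f/w\|_\infty$. For small $\varepsilon_\tau$, the series converges in this algebra. The atom of the right side of (16) is $(1-\varepsilon)\sum_n\varepsilon^n=1$, so $g'$ is a function. Moreover $|g'-g|\le C_\tau\varepsilon w\le g/2$. In particular, $0\le\phi'\le1$ and $H'\le2$.

Taking total masses in (16) gives $1-a'=(1-\varepsilon)(1-a_0)$. Inverting (16) gives $dm'=dm-\varepsilon(\delta_0-u_b)$, that is,
$$m'(s)=m(s)-\varepsilon(1-s/b)_+\qquad(s\ge0).$$
Thus (14) holds, and $m'=m$ on $(\tau,t]$. By (15) and Proposition 11.1,
$$\|P_\alpha-P_{\alpha'}\|\le C\sqrt{c_0}+C_\tau\varepsilon_\tau\le1$$
for small $\varepsilon_\tau$. The risk is therefore at least $c_\tau\min\{1,N/(K\sqrt t)\}$.

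### 12.5. Conclusion

*Proof of Theorems 2.2 and 2.3.* We remove assumption (13) in two steps.

Step 1. The bounds above, capped at 1, hold for all $0<t\le c_0N^2/K$. Suppose first that $N\ge c_0^{-2}$ and $t<N/\sqrt K$. Extending the record to time $N/\sqrt K$ can only lower the risk, and this time satisfies (13). Subsection 12.1 then bounds the risk below by a constant. Deleting the start of the record can only raise the risk, so the bounds from Subsection 12.1 hold for every $\tau$.

If $N<c_0^{-2}$, compare $(1,2g,1/2)$ with $(1,2g,3/4)$. Under both, the graph is complete with probability at least $2^{-N^2}$, and on that event the observations have the same law. By (12), the risk is again at least a constant.

Step 2. All the parameters used so far are weak, and satisfy $a\ge a_0$, $\phi\le B$ and $\int e^s\phi(s)\,ds\le1$. If $Z$ has such a parameter, the slowed process $(Z_{c_0s})_{s\ge0}$ has parameter $(c_0\mu,\,c_0\phi(c_0\,\cdot),\,p)$. This belongs to $\mathcal C(\kappa_0,B)$, with $\kappa_0=\min\{a_0,c_0/2\}$.

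Observing the slowed process on $(\tau,t]$ is the same as observing $Z$ on $(c_0\tau,c_0t]$. The lower bounds therefore hold over $\mathcal C(\kappa,B)$ for all $\kappa\le\kappa_0$ and $t\le N^2/K$.

Subsections 12.1 and 12.3 now give Theorem 2.2. Subsections 12.1 and 12.4 give Theorem 2.3, because $1/\sqrt K\le N/(K\sqrt t)$ in this range. ∎
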